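# The Rigidity of Proper Value Equivalence

Claude

*Autonomous unpublished manuscript*

## Abstract

A model is proper value equivalent (PVE) with respect to a set of policies if it assigns each of them its true value function. PVE with respect to all policies, or all deterministic ones, was introduced as a way to guarantee optimal planning while ignoring much of the environment. We ask what such a model is actually free to get wrong, and answer the question for every finite environment. A PVE model can misplace visits to states where the choice of action never matters, and it can rescale the Bellman residuals at each state. It has no other freedom. Consequently, the environment is its own only PVE model for almost every reward function, and also in the Four Rooms domain on which PVE was first illustrated. We then show that this rigidity survives approximation. Up to a power of the horizon and one logarithm, the worst-case PVE loss equals an $\ell_1$ error in predicted state visits, weighted by how much actions matter at each state. The comparison is independent of the numbers of states and actions, and the logarithm is necessary. The proofs rest on a new geometric fact: the value function polytope contains cubes whose side does not shrink with their dimension.

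## 1 Introduction

A model that is only used for planning need not be correct in every detail. The value equivalence (VE) principle makes this idea precise by asking a model to reproduce selected Bellman updates and nothing else [6]. Grimm et al. [7] weakened the requirement to *proper* value equivalence (PVE), which asks only that policies have the right value functions. They proved that PVE with respect to all deterministic policies suffices for optimal planning. They also gave environments with many PVE models, and argued that this multiplicity is the typical case.

This leaves a basic question open: *what can a PVE model get wrong?* Known results compare PVE classes with other VE classes and bound the planning loss of their members [7, 8]. They do not say which rewards and dynamics these members can have.

We give a complete description. Call a state a *decision state* if, under some policy, two of its actions have different values. A model is PVE with respect to all policies exactly when its one-step predictions lead to the correct return and the correct visits to decision states, up to one positive factor per state. The description for deterministic policies is similar. When every state is a decision state no freedom remains, and this is the usual situation in continuing tasks.

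One might hope that this collapse is an artifact of exact equality, so that in a large environment a small tolerance restores the freedom. Our main result determines how much freedom a tolerance restores. It bounds the PVE loss above and below by a weighted error in predicted visits, with constants that depend on the discount factor alone. In particular, a model with small PVE loss must predict distractor variables in total variation, however many values they take and even though they never affect the reward.

## 2 Background

The environment is a Markov decision process (MDP) with a set $\mathcal S$ of $n$ states, a finite action set $\mathcal A$, rewards $r(s,a)\in[0,1]$, next-state distributions $p_{s,a}$ written as row vectors, and a discount $\gamma\in(0,1)$. We put $H=1/(1-\gamma)$ and write $1_s$ for the indicator vector of $s$.

Policies are stationary. We write $\Pi_{\rm all}$ for the set of all policies and $\Pi_{\rm det}$ for the deterministic ones. A policy $\pi$ has a transition matrix $P_\pi$, a Bellman operator $\mathcal T_\pi$, a value function $v_\pi$ and a successor representation $G_\pi=(I-\gamma P_\pi)^{-1}$ [4]. For an action or a distribution over actions $x$, the policy $\pi[s,x]$ plays $x$ at $s$ and follows $\pi$ elsewhere.

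The *Bellman residual* of $v\in\mathbb R^{\mathcal S}$ is
$$B_{s,a}(v)=r(s,a)+\gamma p_{s,a}v-v(s).$$
A distribution $x$, or a policy $\pi$, in place of the subscript $a$ denotes the average over $x$, or over $\pi(s)$. The advantage function is $A_\pi(s,a)=B_{s,a}(v_\pi)$. We use the standard identity
$$v_\pi-v=G_\pi(\mathcal T_\pi v-v).\tag{1}$$
In particular, $v=v_\pi$ exactly when $B_{u,\pi}(v)=0$ at every state $u$. Hence the value function polytope $\mathcal V=\{v_\pi:\pi\in\Pi_{\rm all}\}$ [3] has the statewise description (cf. [14])
$$v\in\mathcal V\iff \min_aB_{u,a}(v)\le0\le\max_aB_{u,a}(v)\quad\text{for all }u.\tag{2}$$

A *model* $\tilde m=(\tilde r,\tilde p)$ consists of real rewards and a transition kernel on the same states and actions, with the same discount. Its quantities carry a tilde, and $m^*=(r,p)$ is the environment. Following [7], the PVE class of a set of policies $\Pi$ is
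$$\mathcal M^\infty(\Pi)=\{\tilde m:\tilde v_\pi=v_\pi\text{ for all }\pi\in\Pi\}.$$
The order-$k$ class $\mathcal M^k(\Pi,\mathcal F)$ requires $\tilde{\mathcal T}_\pi^kv=\mathcal T_\pi^kv$ for all $\pi\in\Pi$ and $v\in\mathcal F$. It is known that $\mathcal M^k(\Pi,\mathbb R^{\mathcal S})\subseteq\mathcal M^\infty(\Pi)$ [7, Corollary 2].

## 3 The structure of PVE classes

Our description is in terms of the states at which actions matter.

**Definition 1** (Decision states). The *spread* of a policy $\sigma$ at a state $u$ is
$$g_\sigma(u)=\max_aA_\sigma(u,a)-\min_aA_\sigma(u,a).$$
We call $u$ a **decision state** if $g_\sigma(u)>0$ for some $\sigma$, and write $\mathcal C$ for the set of decision states. We write $\mathcal C_{s,a}$ for the set of $u\ne s$ such that $g_\sigma(u)>0$ for some $\sigma$ with $\sigma(s)=a$.

Note that $|B_{u,x}(v_\sigma)|\le g_\sigma(u)\le H$ for every $x$.

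We also need coordinates on the space of models. Fix an arbitrary reference policy $\beta$ for the rest of the paper, and set
$$\eta_{s,a}=\tilde B_{s,a}(v_{\beta[s,a]}),\qquad \xi_{s,a}=\gamma(\tilde p_{s,a}-p_{s,a})G_{\beta[s,a]},\qquad \lambda_{s,a}=1-\xi_{s,a}(s).\tag{3}$$
Suppose the model simulates one step from $(s,a)$ and the environment then continues under $\beta[s,a]$. The resulting error in the return is $\eta_{s,a}$, and the error in the discounted number of visits to $u$ is $\xi_{s,a}(u)$. We call $\lambda_{s,a}$ the *rate* of $(s,a)$.

The entries of $\xi_{s,a}$ sum to zero. Since successor representations are invertible, $(\eta,\xi)$ is a system of affine coordinates for models, with origin $m^*$. We have $\tilde B_{s,a}(v)-B_{s,a}(v)=\eta_{s,a}+\gamma(\tilde p_{s,a}-p_{s,a})(v-v_{\beta[s,a]})$, so (1) gives, for every $v$,
$$\tilde B_{s,a}(v)=\eta_{s,a}+\lambda_{s,a}B_{s,a}(v)-\sum_{u\ne s}\xi_{s,a}(u)B_{u,\beta}(v).\tag{4}$$
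Sufficient conditions for PVE can be read off this identity. Our first result says that they are also necessary. All proofs are in Appendix A.2.

**Proposition 1.** *A model lies in $\mathcal M^\infty(\Pi_{\rm det})$ if and only if, for all $s$ and $a$, $\eta_{s,a}=0$ and $\xi_{s,a}$ vanishes on $\mathcal C_{s,a}$. Moreover, the following are equivalent:*

*(i) $\tilde m\in\mathcal M^\infty(\Pi_{\rm all})$.*

*(ii) For all $s$ and $a$, $\eta_{s,a}=0$ and $\xi_{s,a}$ vanishes on $\mathcal C\setminus\{s\}$. For $s\in\mathcal C$, the rate $\lambda_{s,a}$ does not depend on $a$.*

*(iii) There is $\lambda:\mathcal S\to[1/H,H]$ such that $\tilde B_{s,a}(v)=\lambda(s)B_{s,a}(v)$ for all $s$, $a$ and $v\in\mathcal V$.*

The case $\lambda\equiv1$ of (iii) is the order-one class $\mathcal M^1(\Pi_{\rm all},\mathcal V)$. Passing from that class to PVE therefore gains at most one parameter per state.

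To see a rate other than one, let each action $a$ at $s$ lead to an absorbing state with zero reward. Let the model instead remain at $s$ with probability $q_a$ and pay $(1-\gamma q_a)r(s,a)$, so that $\lambda_{s,a}=1-\gamma q_a$. This model is always PVE for deterministic policies. If the rewards at $s$ are not all equal, it is PVE for all policies exactly when $q_a$ is independent of $a$.

Proposition 1 also gives the size of both classes.

**Corollary 1.** *Both PVE classes are convex polytopes. If all transition probabilities of the environment are positive and $c=|\mathcal C|$, then*
$$\dim\mathcal M^\infty(\Pi_{\rm det})=\sum_{s,a}\big(n-1-|\mathcal C_{s,a}|\big),\qquad \dim\mathcal M^\infty(\Pi_{\rm all})=\begin{cases}c+n|\mathcal A|(n-1-c)&\text{if }c<n,\\0&\text{if }c=n.\end{cases}$$
*For arbitrary environments these expressions are upper bounds.*

Although Definition 1 quantifies over all policies, one policy is enough to find the decision states. Let $\rho^\pi_s(u)=\mathbb E_\pi[\gamma^{T_s}\mid S_0=u]$, where $T_s\ge0$ is the time of the first visit to $s$.

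**Proposition 2.** *$\mathcal C$ is the smallest set of states with the following two properties. It contains every $u$ with $g_\beta(u)>0$. It contains $u$ whenever it contains some $s$ with $(p_{u,a}-p_{u,b})\rho^\beta_s\ne0$ for some actions $a,b$.*

The set $\mathcal C_{s,a}$ is the set of decision states of the environment in which every action at $s$ is replaced by $a$. For rational data, membership in either PVE class can thus be decided in polynomial time.

### Proper value equivalence usually determines the model

Proposition 2 shows that being a decision state propagates backward along transitions. One decision can then be enough to fix the entire model.

**Corollary 2.** *(i) Let $|\mathcal A|\ge2$. For every kernel $p$ and almost every reward function $r$, we have $\mathcal M^\infty(\Pi_{\rm det})=\mathcal M^\infty(\Pi_{\rm all})=\{m^*\}$.*

*(ii) Suppose the environment is deterministic and strongly connected, every state has at least two distinct successors, and some policy is suboptimal. Then $\mathcal M^\infty(\Pi_{\rm all})=\{m^*\}$.*

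In both cases the whole hierarchy $\mathcal M^k(\Pi_{\rm all},\mathbb R^{\mathcal S})$, $k\ge1$, consists of the single model $m^*$.

## 4 Approximately proper value-equivalent models

Learned models satisfy PVE only approximately. We measure their error by the worst-case form of the PVE loss of [7],
$$\ell_{\rm all}=\max_{\pi\in\Pi_{\rm all}}\|\tilde{\mathcal T}_\pi v_\pi-v_\pi\|_\infty,\qquad \ell_{\rm det}=\max_{\pi\in\Pi_{\rm det}}\|\tilde{\mathcal T}_\pi v_\pi-v_\pi\|_\infty.$$
By (1), applied in the model, the corresponding largest value error $\|\tilde v_\pi-v_\pi\|_\infty$ lies between $\ell/2$ and $H\ell$. We compare these losses with the amounts by which the conditions of Proposition 1 fail:
$$D_{\rm det}=\max_{s,a}\ \max_{\sigma:\,\sigma(s)=a}\Big\{|\eta_{s,a}|+\sum_{u\ne s}|\xi_{s,a}(u)|\,g_\sigma(u)\Big\},$$
$$D_{\rm all}=\max_{s,a,b}\ \max_\sigma\Big\{|\eta_{s,a}|+|\lambda_{s,a}-\lambda_{s,b}|\,g_\sigma(s)+\sum_{u\ne s}|\xi_{s,a}(u)|\,g_\sigma(u)\Big\}.$$
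Errors at different states may cancel in the losses, but they cannot cancel in $D_{\rm det}$ or $D_{\rm all}$. Our main result says that such cancellation gains very little. Let $\omega(\epsilon)=\epsilon(1+\log(H/\epsilon))$, with $\omega(0)=0$.

**Proposition 3.** *For every environment, model and reference policy,*
$$\ell_{\rm det}\le D_{\rm det}\le5H^2\,\omega(\ell_{\rm det}),\qquad \ell_{\rm all}\le D_{\rm all}\le945H^4\,\omega(\ell_{\rm all}),$$
*where each upper bound assumes that the loss in it is at most $1$.*

No assumption is made on the size of the environment, its mixing or its spreads. The difficulty is that visits are counted under $\beta$ while spreads are measured under an unrelated policy $\sigma$. A policy that makes a state matter may never reach it, and a policy that reaches it may make it irrelevant.

We resolve this by splicing the two policies through a fixed-point equation (Lemma 3). The result is a cube of true value functions, with one coordinate for each state where $\sigma$ has a large spread. Changes in these coordinates propagate to the other states according to the reference policy.

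The first consequence is a stable form of Proposition 1(iii).

**Corollary 3.** *If $\ell_{\rm all}\le\epsilon\le1$, there is $\lambda:\mathcal S\to[1/H,H]$ such that*
$$|\tilde A_\pi(s,a)-\lambda(s)A_\pi(s,a)|\le10^3H^4\,\omega(\epsilon)\qquad\text{for all }\pi,s,a.$$

Neither result holds with a bound that is linear in the loss.

**Proposition 4.** *Fix $\gamma\in(0,1)$. For each statement below there are arbitrarily small $\epsilon>0$, with a two-action environment and a model satisfying $\ell_{\rm all}\le\epsilon$, for which the statement holds.*

*(i) For every reference policy, $D_{\rm all}\ge D_{\rm det}\ge\gamma H\epsilon\log(1/\epsilon)$.*

*(ii) For every $\lambda:\mathcal S\to\mathbb R$, we have $\max_{\pi,s,a}|\tilde A_\pi(s,a)-\lambda(s)A_\pi(s,a)|\ge c_0\,\epsilon\log\log(1/\epsilon)$, where $c_0>0$ is an absolute constant.*

Thus Proposition 3 has the optimal dependence on the loss. When the spreads are bounded below, the logarithm disappears and we recover the kernel itself.

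**Corollary 4.** *Suppose some policy $\sigma$ has spread at least $g>0$ at every state. Then for all $s$ and $a$,*
$$\gamma\|\tilde p_{s,a}-p_{s,a}\|_1\le2240H^4\,\ell_{\rm all}/g.$$
*If $\sigma(s)=a$, the right-hand side can be replaced by $16H^2\ell_{\rm det}/g$.*

This applies to the superfluous features that motivate PVE. Take a task on $\mathcal X$ with at least two actions, and append an independent, uncontrolled Markov chain on $\mathcal Y$ that does not affect rewards. Let $g$ be the smallest spread, in the original task, of the policies that play one fixed action everywhere. By the proof of Corollary 2(i), $g>0$ for almost every reward. These policies keep their spreads on $\mathcal X\times\mathcal Y$. Hence every model predicts the next distractor value with $\ell_1$ error at most $16H^2\ell_{\rm det}/(\gamma g)$, whatever the size of $\mathcal Y$.

This does not contradict [7, Proposition 3], which assumes that no value function under consideration depends on the distractor. The sets $\Pi_{\rm det}$ and $\Pi_{\rm all}$ contain policies that react to the distractor, and evaluating those policies requires its dynamics.

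### An extended example: Four Rooms

Grimm et al. [7, Appendix A.3] illustrate PVE on the 104-cell Four Rooms layout [13]. The agent moves in the intended direction with probability $0.8$ and in a random direction otherwise. Walls leave it in place, entering one goal cell pays $1$, and their description has no terminal state. This reward is far from generic, yet the conclusion is the same.

**Proposition 5.** *In this environment, for every $\gamma\in(0,1)$, we have $\mathcal M^\infty(\Pi_{\rm det})=\mathcal M^\infty(\Pi_{\rm all})=\{m^*\}$.*

The learned models displayed in [7], including the one that makes diagonal moves, are therefore only approximately PVE. Likewise, the benefit observed there from training on deterministic policies cannot come from a larger exact class. Identity (4) shows one source of freedom that does remain: errors in visits cost little at states where the training policies have small spreads.

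## 5 Related work

The closest works are the papers of Grimm and coauthors on value equivalence. The first bounds the dimension of order-one classes [6]. The second introduces PVE and separates its classes by examples [7]. The third relates approximate classes to one another and to planning performance [8]. Propositions 1 and 3 go further by characterizing the members of the exact and approximate PVE classes. Value-aware model learning [5] shares the motivation of this line of work.

Another line asks when an agent's knowledge determines the dynamics. Richens et al. [11] extract a model from policies for many goals. Batra [1] classifies the kernels that have the same optimal actions for every reward.

Letcher et al. [9] recover a general stochastic kernel from action values for at least $n$ reward functions, with an error bound involving the norm of a pseudo-inverse. They also show by example that one reward and all policies need not suffice. Our results determine when one reward does suffice, even if only state values are given and the reward is unknown. Corollary 4 adds a recovery bound that does not depend on $n$.

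Several ingredients are classical. Rescaling Bellman residuals is one of the data transformations of Schweitzer [12] and Porteus [10], and Proposition 1(iii) is a converse to its value-preserving property. Identity (1) is standard [2]. Lemma 2 is essentially the line theorem of Dadashi et al. [3] and its convex hull corollary. They also find relative neighborhoods inside the value polytope, without a bound on their size. The lacunary series behind Proposition 4(ii) come from the classical counterexample at the endpoint of Young's integration theorem [15].

## 6 Conclusion and future work

We described the PVE classes of every finite environment and showed that the description is stable, with the optimal dependence on the loss and no dependence on the size of the environment. Where actions matter, being PVE for all deterministic policies amounts to knowing the dynamics. Savings in model capacity must then come from using fewer policies or from tolerating error where spreads are small.

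We have not optimized the powers of $H$. The best dependence on $\epsilon$ in Corollary 3 lies between $\epsilon\log\log(1/\epsilon)$ and $\epsilon\log(1/\epsilon)$, and we have not determined it. Finally, our models share the state space of the environment, as in the definition of PVE, and models with latent states need a separate analysis.

## A Appendix

### A.1 Illustrative MDPs

Proposition 4 uses two constructions. Both have actions $\{0,1\}$, a distinguished state $s_0$ and an absorbing state $\bot$. Unspecified rewards are zero. In both, the model differs from the environment only in the transitions out of $s_0$.

**The parity ladder.** The other states are the pairs $(j,b)$ with $1\le j\le d$ and $b\in\{0,1\}$. For $j<d$, action $a$ leads from $(j,b)$ to $(j+1,b\oplus a)$, where $\oplus$ is addition modulo two. At $(d,b)$ it pays $b\oplus a$ and leads to $\bot$. Both actions at $s_0$ lead to $\bot$ in the environment and to $(1,0)$ in the model.

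**The stopping chain.** Let $K\ge1$ and $N=4^{K+1}$. For $0\le j\le N$, define the angles $\theta_j=2\pi j/N$ and
$$\phi_j=\frac12+\frac12\sum_{k=1}^K2^{-k}\sin(4^k\theta_j),\qquad \psi_j=\frac12+\frac12\sum_{k=1}^K2^{-k}\cos(4^k\theta_j),\qquad h_j(w)=\phi_j+w\psi_j.$$
Then $\phi_j,\psi_j\in[0,1]$ and $h_0=h_N$. Write $\Delta h_j=h_j-h_{j-1}$, and likewise $\Delta\phi_j$. Put $\delta=\gamma^{N+1}/(2N^2)$ and $q_j=\delta\gamma^{j-N-2}$. The other states are $1,\dots,N$.

- At $j<N$, action $0$ leads to $j+1$.
- Action $1$ at $j$, and either action at $j=N$, *stops*. It pays $\gamma^{N-j+1}\phi_j$, and leads to $s_0$ with probability $\gamma^{N-j}\psi_j$ and otherwise to $\bot$.
- At $s_0$, action $a$ pays $a$, and leads to each $j$ with probability $q_j$ and otherwise to $\bot$.

The model replaces $q_j$ by $q_j(1+\frac12\Delta h_j(a))$. These are valid probabilities, since $q_j\le1/(2N^2)$ and $|\Delta h_j(a)|\le2$.

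**Lemma 1.** *Both $|\phi_i-\phi_j|$ and $|\psi_i-\psi_j|$ are at most $4|\theta_i-\theta_j|^{1/2}$. Moreover, $\sum_{j=1}^N\Delta\phi_j\,\psi_j\ge K/2$.*

*Proof.* Let $\tau=|\theta_i-\theta_j|>0$. Both differences are at most $\sum_k\min(2^{-k},2^k\tau)$. Splitting this sum at $2^k=\tau^{-1/2}$ bounds it by $4\sqrt\tau$.

The frequencies $4^k$ are distinct and at most $N/4$. Orthogonality of the discrete sines and cosines therefore gives
$$\sum_{j=1}^N\Delta\phi_j\,\psi_j=\frac N8\sum_{k=1}^K4^{-k}\sin\frac{2\pi4^k}N\ge\frac K2,$$
where we used $\sin y\ge2y/\pi$ on $[0,\pi/2]$. ∎

### A.2 Proofs

We begin with four lemmas and then prove the results of the main text in order.

**Lemma 2.** *Fix a policy $\pi$ and a state $s$. Let $\rho=\rho^\pi_s$, and for a distribution $x$ over actions let $\kappa_x=1-\gamma p_{s,x}\rho\in[1/H,1]$. Then*
$$G_{\pi[s,x]}1_s=\frac{\rho}{\kappa_x},\qquad G_{\pi[s,x]}=G_\pi+\frac{\gamma}{\kappa_x}\,\rho\,(p_{s,x}-p_{s,\pi})G_\pi,\qquad v_{\pi[s,x]}=v_\pi+\frac{B_{s,x}(v_\pi)}{\kappa_x}\,\rho.$$
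*Moreover, $v_\pi$ is a convex combination of value functions of policies that agree with $\pi$ at $s$ and are deterministic elsewhere.*

*Proof.* We have $0\le\rho\le1$, $\rho(s)=1$, and $\rho=\gamma P_\pi\rho$ off $s$. Thus $(I-\gamma P_{\pi[s,x]})\rho=\kappa_x1_s$, which is the first identity. The second follows from it and from $G_{\pi'}-G_\pi=\gamma G_{\pi'}(P_{\pi'}-P_\pi)G_\pi$. The third follows from the first and (1).

The third identity gives $v_{\pi[s,x]}=\sum_a(x(a)\kappa_a/\kappa_x)\,v_{\pi[s,a]}$, which is a convex combination. Applying this formula in turn at each state other than $s$ proves the last claim. ∎

Taking $\pi=\beta$ and $\tilde\kappa_a=1-\gamma\tilde p_{s,a}\rho\in[1/H,1]$, the first identity and (3) give
$$\lambda_{s,a}=\tilde\kappa_a/\kappa_a\in[1/H,H].\tag{5}$$

**Lemma 3** (Cubes of value functions). *Let $\pi$ and $\sigma$ be policies, let $t>0$, and let $C\subseteq\{u:g_\sigma(u)\ge t\}$. There is a function $v_0$ such that $v_0+z\in\mathcal V$ whenever*
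$$\|z\|_\infty\le\frac t{4H}\qquad\text{and}\qquad z=\gamma P_\pi z\ \text{ off }C.$$
*If $s\notin C$ and $\pi(s)=\sigma(s)$, each such $v_0+z$ is the value function of a policy that plays $\pi(s)$ at $s$.*

*Proof.* Put $\alpha=t/(2H)$. Let $Q_v^+(u)$ and $Q_v^-(u)$ be the maximum and minimum over $a$ of $r(u,a)+\gamma p_{u,a}v$. Define
$$\begin{aligned}L_v&=Q^-_v+\alpha,&U_v&=Q^+_v-\alpha&&\text{on }C,\\ L_v&=\min(Q^-_v+\alpha,\ \mathcal T_\pi v),&U_v&=\max(Q^+_v-\alpha,\ \mathcal T_\pi v)&&\text{off }C,\end{aligned}$$
and let
$$Fv=\max\big(L_v,\ \min(\mathcal T_\sigma v,\ U_v)\big).$$
Each coordinate of $F$ is built by maxima and minima from functions that are $\gamma$-Lipschitz in the supremum norm. So $F$ is a contraction and has a fixed point $v_0$.

Since $L_v\le\mathcal T_\sigma v+\alpha$ and $U_v\ge\mathcal T_\sigma v-\alpha$, we have $\|Fv-\mathcal T_\sigma v\|_\infty\le\alpha$. By (1), $\|v_0-v_\sigma\|_\infty\le H\alpha$. On $C$ this gives
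$$Q^+_{v_0}-Q^-_{v_0}\ge t-2\gamma H\alpha=2\alpha.$$
Off $C$ we have $L_{v_0}\le\mathcal T_\pi v_0\le U_{v_0}$. Thus $L_{v_0}\le U_{v_0}$ everywhere, and hence $L_{v_0}\le v_0\le U_{v_0}$.

Adding $z$ to $v_0$ changes each $B_{u,a}$ by at most $2\|z\|_\infty\le\alpha$, and leaves $B_{u,\pi}$ unchanged for $u\notin C$. The inequality $v_0(u)\le U_{v_0}(u)$ says that either $\max_aB_{u,a}(v_0)\ge\alpha$, or $u\notin C$ and $B_{u,\pi}(v_0)\ge0$. In both cases $\max_aB_{u,a}(v_0+z)\ge0$. Symmetrically, $\min_aB_{u,a}(v_0+z)\le0$. By (2), $v_0+z\in\mathcal V$.

If $s\notin C$ and $\pi(s)=\sigma(s)$, then $Fv(s)=\mathcal T_\pi v(s)$ for all $v$. So $B_{s,\pi}(v_0+z)=B_{s,\pi}(v_0)=0$, which proves the last claim. ∎

For any policy $\pi$, let $\xi^\pi_s=\gamma(\tilde p_{s,\pi}-p_{s,\pi})G_\pi$. Thus $\xi_{s,a}=\xi_s^{\beta[s,a]}$.

**Lemma 4.** *For policies $\pi,\sigma$, a state $s$ and $t>0$, put*
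$$W(t)=\sum_{u\ne s:\ g_\sigma(u)\ge t}|\xi_s^\pi(u)|.$$

*(a) If $\pi(s)=\sigma(s)$, then $W(t)\le4H^2\ell_{\rm all}/t$. If this common distribution is a single action, then $W(t)\le4H^2\ell_{\rm det}/t$.*

*(b) In general, $W(t)\le560H^4\ell_{\rm all}/t$.*

*Proof.* (a) Let $x=\pi(s)$, and let $\epsilon$ be the loss in the claimed bound. Then
$$|\tilde B_{s,x}(v_{\pi'})|\le\epsilon\qquad\text{for every policy }\pi'\text{ with }\pi'(s)=x.\tag{6}$$
For $\ell_{\rm all}$ this is the definition. For $\ell_{\rm det}$ it follows from the last claim of Lemma 2, because $\tilde B_{s,x}$ is affine.

Let $C=\{u\ne s:g_\sigma(u)\ge t\}$. Define $y=\frac t{4H^2}\operatorname{sign}(\xi_s^\pi)$ on $C$ and $y=0$ elsewhere, and let $z=G_\pi y$. By Lemma 3, both $v_0+z$ and $v_0-z$ are value functions of policies that play $x$ at $s$. In particular, $B_{s,x}$ vanishes at both. Hence
$$2\epsilon\ge\tilde B_{s,x}(v_0+z)-\tilde B_{s,x}(v_0-z)=2\gamma(\tilde p_{s,x}-p_{s,x})z=2\xi^\pi_sy=\frac t{2H^2}W(t).$$

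(b) For $\theta\in[0,1]$, let $x_\theta=(1-\theta)\pi(s)+\theta\sigma(s)$, $\pi_\theta=\pi[s,x_\theta]$ and $\sigma_\theta=\sigma[s,x_\theta]$. Then $\pi_0=\pi$, $\sigma_1=\sigma$, and (a) applies to each pair $(\pi_\theta,\sigma_\theta)$. Let $\kappa(\theta)$ and $\kappa'(\theta)$ be the numbers $\kappa_{x_\theta}$ of Lemma 2 for $\pi$ and for $\sigma$ respectively. Both are affine in $\theta$.

Fix $u\ne s$ with $g_\sigma(u)\ge t$, and actions $a,b$ that attain this spread. Define
$$f(\theta)=\kappa(\theta)\,\xi_s^{\pi_\theta}(u),\qquad h(\theta)=\kappa'(\theta)\,(B_{u,a}-B_{u,b})(v_{\sigma_\theta}).$$
By Lemma 2, $\kappa(\theta)G_{\pi_\theta}$ and $\kappa'(\theta)v_{\sigma_\theta}$ are affine in $\theta$. So $f$ is a polynomial of degree at most two, and $h$ is affine. Also,
$$|f(0)|\ge|\xi_s^\pi(u)|/H,\quad |f(\theta)|\le|\xi_s^{\pi_\theta}(u)|,\quad |h(1)|\ge t/H,\quad |h(\theta)|\le g_{\sigma_\theta}(u).$$

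Consider the four nodes $0,\frac13,\frac23,1$. Extrapolating $h(1)$ from any two nodes uses coefficients whose absolute values sum to at most $5$, the worst case being $h(1)=3h(\frac13)-2h(0)$. So at least three nodes have $|h(\theta)|\ge|h(1)|/5$. Since $f(0)=3f(\frac13)-3f(\frac23)+f(1)$, any three nodes include one with $|f(\theta)|\ge|f(0)|/7$. Thus $u$ has a node $\theta$ with
$$g_{\sigma_\theta}(u)\ge\frac t{5H}\qquad\text{and}\qquad|\xi_s^\pi(u)|\le7H\,|\xi_s^{\pi_\theta}(u)|.$$
Group the states $u$ by their node, and apply (a) to each group with threshold $t/(5H)$. This gives $W(t)\le4\cdot7H\cdot4H^2\cdot5H\,\ell_{\rm all}/t$. ∎

**Lemma 5.** *For all $s,a,b$ and $\sigma$, we have $|\lambda_{s,a}-\lambda_{s,b}|\,g_\sigma(s)\le384H^4\ell_{\rm all}$.*

*Proof.* Let $\epsilon=\ell_{\rm all}$. We may assume that $\sigma$ maximizes $g_\sigma(s)$ and that the maximum $g$ is positive. We omit the subscript $s$ from $B$, $\tilde B$ and $\lambda$.

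Suppose $v\in\mathcal V$ and $B_a(v)\ge0\ge B_b(v)$. We claim that
$$|B_a(v)\tilde B_b(v)-B_b(v)\tilde B_a(v)|\le\epsilon g.\tag{7}$$
This is trivial if both residuals vanish. Otherwise, let $x$ mix $a$ and $b$ with weights proportional to $-B_b(v)$ and $B_a(v)$. Then $B_x(v)=0$, so $v$ is the value function of a policy that plays $x$ at $s$, and $|\tilde B_x(v)|\le\epsilon$. Multiplying by $B_a(v)-B_b(v)\le g$ proves (7).

Apply Lemma 3 with $\pi=\beta$, $C=\{s\}$ and $t=g$. It shows that $v_w=v_0+w\rho_s^\beta$ lies in $\mathcal V$ for $|w|\le w_0=g/(4H)$. In the notation of (5),
$$B_a(v_w)=B_a(v_0)-w\kappa_a,\qquad\tilde B_a(v_w)=\tilde B_a(v_0)-w\tilde\kappa_a.$$

Call two actions *linked* if, throughout some subinterval of $[-w_0,w_0]$ of length $w_0$, the true residual of one is nonnegative and that of the other is nonpositive. On that subinterval, the expression inside the absolute value in (7) is a quadratic in $w$ with leading coefficient $\kappa_a\kappa_b(\lambda_b-\lambda_a)$. A second difference shows that a quadratic bounded by $\epsilon g$ on an interval of length $w_0$ has leading coefficient at most $8\epsilon g/w_0^2$ in absolute value. So linked actions satisfy
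$$|\lambda_a-\lambda_b|\le128H^4\epsilon/g.$$

By (2), there are actions $a^+$ and $a^-$ with $B_{a^+}(v_{w_0})\ge0$ and $B_{a^-}(v_{-w_0})\le0$. All residuals decrease in $w$, so these signs persist on $[-w_0,w_0]$, and $a^+$ is linked to $a^-$. Any action $a$ is linked to $a^-$ on $[-w_0,0]$ if $B_a(v_0)\ge0$, and to $a^+$ on $[0,w_0]$ otherwise. Any two actions are therefore joined by at most three links. ∎

**Proof of Proposition 1.** A model is PVE exactly when the corresponding loss is zero. If $\ell_{\rm det}=0$, then (6) gives $\eta_{s,a}=0$, and Lemma 4(a) with $\pi=\beta[s,a]$ shows that $\xi_{s,a}$ vanishes on $\mathcal C_{s,a}$. Conversely, under these conditions every term on the right of (4) vanishes at $v=v_\sigma$ when $\sigma(s)=a$. So $\ell_{\rm det}=0$.

Next, (i) implies (ii) by (6), Lemma 4(b) and Lemma 5. Given (ii), fix an action $b$ and put $\lambda(s)=\lambda_{s,b}$. All true residuals at states outside $\mathcal C$ vanish on $\mathcal V$, so (4) and (5) give (iii). Finally, (iii) gives $\tilde B_{s,\pi}(v_\pi)=\lambda(s)B_{s,\pi}(v_\pi)=0$, which is (i). ∎

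**Proof of Corollary 1.** By Proposition 1, each class is an affine space intersected with the constraints $\tilde p\ge0$. It is bounded because $\eta=0$ determines $\tilde r$ as an affine function of $\tilde p$. If $p>0$, the inequalities are strict at $m^*$, so the class has the dimension of that affine space.

Each $\xi_{s,a}$ ranges over the zero-sum vectors. Those that vanish on $j\le n-1$ given states form a space of dimension $n-1-j$. This proves the first formula and the case $c=n$.

If $c<n$, a state outside $\mathcal C$ contributes $|\mathcal A|(n-1-c)$ dimensions. A state in $\mathcal C$ contributes the same number, plus one for its common rate. ∎

**Proof of Proposition 2.** Let $E$ be the smallest set with the two properties. The set $\mathcal C$ clearly has the first property. If $s\in\mathcal C$, Lemma 3 with $\pi=\beta$ and $C=\{s\}$ gives two value functions that differ by a nonzero multiple of $\rho^\beta_s$. If $(p_{u,a}-p_{u,b})\rho_s^\beta\ne0$, then $B_{u,a}-B_{u,b}$ is nonzero at one of them, so $u\in\mathcal C$. Hence $E\subseteq\mathcal C$.

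Conversely, given $\sigma$, let $\sigma'$ agree with $\sigma$ on $E$ and with $\beta$ elsewhere. By (1) and Lemma 2, $v_{\sigma'}-v_\beta$ is a linear combination of the functions $\rho_s^\beta$ with $s\in E$. For $u\notin E$ and all $a,b$, it follows that
$$(B_{u,a}-B_{u,b})(v_{\sigma'})=(B_{u,a}-B_{u,b})(v_\beta)=0.$$
So all residuals of $v_{\sigma'}$ vanish off $E$. Therefore $v_\sigma=v_{\sigma'}$, and $g_\sigma=0$ off $E$. ∎

**Proof of Corollary 2.** (i) Let $\sigma$ play $a$ everywhere, and let $b\ne a$. Then $A_\sigma(u,b)$ is a linear function of $r$ in which $r(u,b)$ has coefficient one. Outside finitely many hyperplanes of rewards, all such policies thus have positive spread at every state. This gives $\mathcal C_{s,a}=\mathcal S\setminus\{s\}$ for all $s,a$, and Corollary 1 applies.

(ii) If $\mathcal C$ were empty, every policy would have value $v_\beta$. So $\mathcal C$ is nonempty. Suppose $s\in\mathcal C$ is a successor of $u$, and let $s'\ne s$ be another successor. Since $\rho^\beta_s(s)=1>\gamma\ge\rho^\beta_s(s')$, Proposition 2 gives $u\in\mathcal C$. By strong connectivity $\mathcal C=\mathcal S$, and Corollary 1 applies. ∎

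**Proof of Proposition 3.** Evaluating (4) at $v_\sigma$ with $\sigma(s)=a$ gives $\ell_{\rm det}\le D_{\rm det}$. For any fixed action $b$, it also gives
$$|\tilde B_{s,a}(v_\sigma)-\lambda_{s,b}A_\sigma(s,a)|\le D_{\rm all}\qquad\text{for all }\sigma,s,a.\tag{8}$$
Averaging over $a\sim\sigma(s)$ yields $\ell_{\rm all}\le D_{\rm all}$.

For the upper bounds, let $\epsilon$ be the relevant loss. The case $\epsilon=0$ is Proposition 1, so assume $0<\epsilon\le1$. By (6), $|\eta_{s,a}|\le\epsilon$.

Lemma 4 with $\pi=\beta[s,a]$ gives $W(t)\le M\epsilon/t$ for the policies $\sigma$ over which the maximum is taken. Here $M=4H^2$ for $D_{\rm det}$ and $M=560H^4$ for $D_{\rm all}$. Also $W(t)\le\|\xi_{s,a}\|_1\le2H\le M$. Therefore
$$\sum_{u\ne s}|\xi_{s,a}(u)|\,g_\sigma(u)=\int_0^HW(t)\,dt\le M\epsilon+\int_\epsilon^H\frac{M\epsilon}t\,dt=M\,\omega(\epsilon).$$
Adding the bound on $\eta_{s,a}$ and, for $D_{\rm all}$, the bound of Lemma 5 completes the proof. ∎

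**Proof of Corollary 3.** Fix an action $b$ and take $\lambda(s)=\lambda_{s,b}$, which lies in $[1/H,H]$ by (5). Since $\|\tilde v_\pi-v_\pi\|_\infty\le H\epsilon$, we have
$$|\tilde A_\pi(s,a)-\tilde B_{s,a}(v_\pi)|\le2H\epsilon.\tag{9}$$
Combine this with (8) and Proposition 3, noting that $\omega$ is increasing on $[0,1]$. ∎

**Proof of Proposition 4.** (i) Take the parity ladder. The vector $\tilde{\mathcal T}_\pi v_\pi-v_\pi$ vanishes off $s_0$, and at $s_0$ it equals $\gamma v_\pi(1,0)\in[0,\gamma^d]$. So we may take $\epsilon=\gamma^d$.

A policy that plays $0$ throughout the ladder has spread $\gamma^{d-j}$ at both states of level $j$. For every reference policy, $\xi_{s_0,a}$ has total mass $\gamma^j$ on that level. Hence
$$D_{\rm det}\ge d\gamma^d=\frac{\epsilon\log(1/\epsilon)}{\log(1/\gamma)}\ge\gamma H\epsilon\log(1/\epsilon).$$
The inequality $D_{\rm all}\ge D_{\rm det}$ holds by definition.

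(ii) Take the stopping chain. For a policy $\sigma$, put $x=\sigma(1\mid s_0)$, $w=v_\sigma(s_0)$ and $V_j=v_\sigma(j)/\gamma^{N-j+1}$. Stopping at $j$ gives $V_j=h_j(w)$, and moving on gives $V_j=V_{j+1}$. Thus $0\le V_j\le1+w$.

We also have $w=x+\delta\sum_jV_j$ and $\delta N\le1/32$. It follows that $w\le2$ and $0\le w-x\le3\delta N$. By construction,
$$\tilde B_{s_0,a}(v_\sigma)-B_{s_0,a}(v_\sigma)=\frac\delta2\sum_{j=1}^N\Delta h_j(a)V_j.\tag{10}$$

We first bound the loss. By Lemma 2 it suffices to consider policies that are deterministic off $s_0$. Averaging (10) over $a$ gives $\tilde B_{s_0,\sigma}(v_\sigma)=\frac\delta2\sum_j\Delta h_j(x)V_j$. Replacing $x$ by $w$ changes this by at most $\frac92\delta^2N^2\le\frac94\delta$.

Let $j_1<\dots<j_m=N$ be the states at which $\sigma$ stops, and let $j_0=0$. Evaluating each $h_j$ at $w$ and using $h_0=h_N$, we obtain
$$\sum_j\Delta h_jV_j=\sum_i(h_{j_i}-h_{j_{i-1}})h_{j_i}=\frac12\sum_i(h_{j_i}-h_{j_{i-1}})^2.$$
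By Lemma 1 and $w\le2$, this lies between $0$ and $72(\theta_N-\theta_0)<453$. Hence $\ell_{\rm all}\le\epsilon:=230\delta$.

Now consider two policies that play $1$ at $s_0$, one stopping only at $N$ and the other stopping everywhere. Both have $A_\sigma(s_0,0)=-1$ and $w\ge1$. For the first, $V_j$ is constant, so (10) is zero at $a=0$. For the second, Lemma 1 shows that (10) at $a=0$ equals
$$\frac\delta2\Big(\frac12\sum_j(\Delta\phi_j)^2+w\sum_j\Delta\phi_j\,\psi_j\Big)\ge\frac{\delta K}4.$$
So, whatever $\lambda(s_0)$ is, (9) shows that one of the two policies has
$$|\tilde A_\sigma(s_0,0)-\lambda(s_0)A_\sigma(s_0,0)|\ge\frac{\delta K}8-2H\epsilon=\Big(\frac K{1840}-2H\Big)\epsilon.$$
As $K\to\infty$ with $\gamma$ fixed, $\epsilon\to0$ and $\log\log(1/\epsilon)=K\log4+O(1)$. This proves the claim. ∎

**Proof of Corollary 4.** Since $\gamma(\tilde p_{s,a}-p_{s,a})=\xi_{s,a}(I-\gamma P_{\beta[s,a]})$ and the entries of $\xi_{s,a}$ sum to zero,
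$$\gamma\|\tilde p_{s,a}-p_{s,a}\|_1\le2\|\xi_{s,a}\|_1\le4\sum_{u\ne s}|\xi_{s,a}(u)|.$$
Apply Lemma 4 with $\pi=\beta[s,a]$ and $t=g$. ∎

**Proof of Proposition 5.** Let $f(u,b)$ be the cell reached from $u$ by a move in direction $b$, which is $u$ itself when a wall is in the way. Whether or not the random direction can be the intended one,
$$p_{u,b}^\top=c_1\,1_{f(u,b)}+c_2\sum_{b'}1_{f(u,b')}$$
for constants $c_1,c_2>0$. Fix $(s,a)$, replace every action at $s$ by $a$, and work in the modified environment. By Corollary 1, it suffices to show that every $u\ne s$ is a decision state there.

Choose a cell $u$ next to a wall, other than $s$ and the goal. Put $y=1_{\rm goal}+\gamma v_\beta$, so that action $b$ at $u$ has value $p_{u,b}y$. If $g_\beta(u)=0$, then $y$ is constant on the cells $f(u,b)$, which include $u$. This gives $v_\beta(u)=y(u)=\gamma v_\beta(u)$, so $v_\beta(u)=0$. That is impossible, because random moves reach the goal with positive probability. Thus $u$ is a decision state.

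Next let $u'$ be any decision state, and let $u\ne s$ be adjacent to it. Choose $b,b'$ with $f(u,b)=u'\ne f(u,b')$. Then
$$(p_{u,b}-p_{u,b'})\rho^\beta_{u'}\ge c_1(1-\gamma)>0,$$
so $u$ is a decision state by Proposition 2. The four rectangular rooms are joined by their doorways in a cycle, and the grid stays connected when any one cell is deleted. Hence every cell other than $s$ is a decision state. ∎
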